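# SHARP LIMITS ON SMOOTH MERIT FUNCTIONS FOR THE PANG-QI DIRECTION IN COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid semismooth methods combine the Newton direction for the minimum function, or Pang-Qi direction, with a smooth merit function, and use the gradient when that direction fails to give descent. We determine how far a better merit function can remove this failure. We consider problems whose Jacobians satisfy $\|F'(x)-\frac{L+\mu}{2}I\|\le\frac{L-\mu}{2}$ with $0<\mu<L$, as symmetric matrices with eigenvalues in $[\mu,L]$ do. Under the scaling $\mu L=1$, the direction always gives descent for the Fischer merit function if $L/\mu<4$, and for the Kanzow-Kleinmichel merit function with a small parameter if $L/\mu<97+56\sqrt3\approx194$. Both constants are sharp. Our main result is that, above the second constant and in large dimension, no continuously differentiable function of $(x,F(x))$ gives descent on all symmetric linear problems of the class. We also characterize the matrices with nonzero principal minors for which every linear complementarity problem has a suitable problem-dependent merit function. The positive semidefinite ones qualify, while some $3\times3$ P-matrices do not.

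**Key Words:** Complementarity problem, Newton-min method, merit function, descent direction, lower bound.

**AMS Subject Classification:** 90C33, 65K05, 49M15.

## 1 Introduction

This paper studies a limitation of line search methods for the nonlinear complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0,$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The problem is equivalent to each of the systems $\Phi_P(x)=0$ and $\Phi_F(x)=0$, with components

$$\Phi_P(x)_i:=\min\{x_i,F_i(x)\},\qquad \Phi_F(x)_i:=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x).$$

De Luca, Facchinei and Kanzow [3] compare the corresponding generalized Newton directions, which they call the Pang-Qi and Fischer-Qi directions. The former needs a weaker regularity condition and a smaller linear system, and it has a finite termination property. The latter is a descent direction for the smooth merit function $\Psi_F:=\frac12\|\Phi_F\|^2$. This is the one theoretical advantage attributed to it in [3, Section 4.7]. When the scheme of [3] rejects a full Pang-Qi step $d$, it must therefore check the inequality

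$$\nabla\Psi(x)^Td\le-\rho\|d\|^s\tag{1}$$

with $\Psi=\Psi_F$, and take a gradient step if the check fails.

We ask whether another smooth merit function would make this safeguard unnecessary. All smooth merit functions discussed in [3] have the *standard form*

$$\Psi(x)=\psi(x,F(x)),\qquad \psi\in C^1(\mathbb R^n\times\mathbb R^n).\tag{2}$$

Here $\psi$ may depend on a class of problems but not on the individual problem. We do not require it to be separable or homogeneous. For $0<\mu<L$, let $\mathcal F(\mu,L)$ be the class of $C^1$-functions with

$$\Big\|F'(x)-\frac{L+\mu}2I\Big\|\le\frac{L-\mu}2\quad\text{for all }x.$$

Every strongly monotone, globally Lipschitzian $C^1$-function lies in such a class. Dividing $F$ by $\sqrt{\mu L}$ preserves the solutions and the ratio $L/\mu$, and achieves $\mu L=1$. Put

$$\kappa^*:=(2+\sqrt3)^4=97+56\sqrt3 .$$

We prove the following results.

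- If $L/\mu>\kappa^*$ and $n$ is large, no function of standard form makes every Pang-Qi direction a descent direction on $\mathcal F(\mu,L)$. Symmetric linear problems already exclude this (Theorem 3.1).
- If $\mu L=1$ and $L/\mu<\kappa^*$, the Kanzow-Kleinmichel merit function [8] with a small parameter has this property. We also find the exact boundary for every other scaling (Theorem 4.1).
- For $\Psi_F$, the corresponding sharp constant is $4$ (Theorem 4.3).
- If the merit function may depend on the problem, the restriction on $L/\mu$ disappears. For linear problems with nonzero principal minors we give an exact condition, which some P-matrices violate (Section 5).

Related hybrid methods were proposed by Facchinei and Soares [5] and by Kanzow and Fukushima [7]. It is known that the Pang-Qi direction can fail to decrease the particular function $\|\Phi_P\|^2$; Dussault, Frappier and Gilbert [4] repair this by changing the direction. Ben Gharbia and Gilbert [1] showed that full steps can cycle on P-matrix problems.

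There are also positive results. The Josephy-Newton direction gives descent for a regularized gap function on strongly monotone problems [12], but computing it requires solving a linear complementarity problem. If $F$ is a gradient and $0\prec F'(x)\prec I$, the Pang-Qi direction gives descent for the forward-backward envelope [11]. That function uses the potential of $F$, so it is not of the form (2). We know of no earlier lower bound covering all functions (2).

Section 2 reduces the descent question to an inequality for pairs of vectors. Section 3 contains the lower bound and Section 4 the matching positive results. Problem-dependent merit functions are treated in Section 5, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. We write LCP$(M,q)$ for the problem with $F(x)=Mx+q$.

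## 2 Preliminaries

### 2.1 Pang-Qi Directions

For $S\subseteq\{1,\dots,n\}$, let $H_S(M)$ have the rows of $M$ indexed by $S$ and the rows of $I$ elsewhere. A *Pang-Qi direction* at $x$ is a solution $d$ of

$$H_S(F'(x))\,d=-\Phi_P(x),\qquad \{i\mid F_i(x)<x_i\}\subseteq S\subseteq\{i\mid F_i(x)\le x_i\}.\tag{3}$$

We call such a set $S$ *active*, and an index with $x_i=F_i(x)$ a *tie*. The matrices in (3) include the whole B-subdifferential used in [3]. At a point without ties there is just one of them, namely $\Phi_P'(x)$.

We write $(a,b)$ for $(x,F(x))$ and $(d,f)$ for $(d,F'(x)d)$. Then (3) says that, for each $i$,

$$\big(a_i\le b_i\ \text{ and }\ d_i=-a_i\big)\qquad\text{or}\qquad\big(b_i\le a_i\ \text{ and }\ f_i=-b_i\big).\tag{4}$$

Any pair $(d,f)$ satisfying (4) is called *admissible at* $(a,b)$. The component left unrestricted is called *free*: it is $f_i$ in the first case and $d_i$ in the second. For a function (2),

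$$\nabla\Psi(x)^Td=\nabla\psi(a,b)^T(d,f).$$

Put $c:=(L+\mu)/2$ and $r:=(L-\mu)/2$. For scalars and for vectors, respectively, define

$$\omega(d,f):=(f-\mu d)(f-Ld),\qquad \Omega(d,f):=\sum_i\omega(d_i,f_i)=\|f-cd\|^2-r^2\|d\|^2 .$$

If $F\in\mathcal F(\mu,L)$, then $\Omega(d,F'(x)d)\le0$. The next lemma gives a converse. We denote by $\mathcal S(\mu,L)\subset\mathcal F(\mu,L)$ the class of maps $Mx+q$ with $M$ symmetric and all eigenvalues in $[\mu,L]$.

**Lemma 2.1** *Let $(d,f)$ be admissible at $(a,b)$, with $\Omega(d,f)\le0$.*

*(a) There is an $F\in\mathcal S(\mu,L)$ with $F(a)=b$ and $F'(a)d=f$.*

*(b) If $\psi\in C^1$ and $\nabla\psi(a,b)^T(d,f)>0$, there are an $F\in\mathcal S(\mu,L)$ and a nonempty open set of points without ties at which the Pang-Qi direction is a strict ascent direction for (2).*

**Proof.** (a) Since $\|f-cd\|\le r\|d\|$, we can write $f-cd=tUd$, where $0\le t\le r$ and $U$ is the identity or a Householder reflection. Take $M:=cI+tU$ and $q:=b-Ma$.

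(b) At every tie, slightly increase $b_i$ if $f_i$ is free, and $a_i$ otherwise. This removes the ties and preserves both admissibility and the strict inequality. Now apply (a). The Pang-Qi direction is unique and continuous near a point without ties, so ascent persists in a neighbourhood. $\square$

### 2.2 Two Constants

Let $g:=\sqrt{\mu L}$ and $h:=\sqrt\mu+\sqrt L$, and define

$$R:=\frac{(L-\mu)^2}{4\min\{1,\mu L\}},\qquad K:=2h(1+g+h)=2(\sqrt\mu+\sqrt L)(1+\sqrt\mu)(1+\sqrt L).$$

We have $K=k_1+k_2$ with $k_1:=h(h+2g)$ and $k_2:=h(h+2)$. From $\omega(d,f)=f^2-(h^2-2g)df+g^2d^2$ we obtain

$$\begin{aligned}\omega(d,f)+d\,(k_1d+k_2f)&=(f+gd+hd)^2,\\ \omega(d,f)+f\,(k_1d+k_2f)&=(f+gd+hf)^2.\end{aligned}\tag{5}$$

We shall also use an *exchange symmetry*. Interchange $(a,d)$ with $(b,f)$ and replace $(\mu,L)$ by $(1/L,1/\mu)$. This preserves admissibility and the ratio $L/\mu$, and it divides each of $\omega$, $R$ and $K$ by $\mu L$.

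**Lemma 2.2** *If $L/\mu>\kappa^*$, then $R>K$. If $\mu L=1$ and $L/\mu<\kappa^*$, then $R<K$.*

**Proof.** By the exchange symmetry we may assume $g\ge1$. With $\beta:=h/\sqrt g=(L/\mu)^{1/4}+(\mu/L)^{1/4}$,

$$R=\tfrac14g^2\beta^2(\beta^2-4),\qquad K=2\beta\sqrt g\,(1+g+\beta\sqrt g)\le2g^2\beta(\beta+2),$$

with equality when $g=1$. Moreover,

$$R-2g^2\beta(\beta+2)=\tfrac14g^2\beta(\beta+2)^2(\beta-4).$$

The number $\beta$ increases with $L/\mu$ and equals $4$ at $L/\mu=\kappa^*$. $\square$

Finally, we recall two known error bounds. If $F$ is strongly monotone and globally Lipschitzian [10], or if $F(x)=Mx+q$ with a P-matrix $M$ [9], there is a unique solution $x^*$ and there are $c_1,c_2>0$ with

$$c_1\|x-x^*\|\le\|\Phi_P(x)\|\le c_2\|x-x^*\|\quad\text{for all }x.\tag{6}$$

The first case includes every $F\in\mathcal F(\mu,L)$.

## 3 The Lower Bound

In this section we construct a closed curve in $(a,b)$-space whose velocity is a convex combination of pairs arising from Pang-Qi directions. A smooth function cannot decrease all the way around such a curve.

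**Theorem 3.1** *Suppose that $R>K$, as is the case whenever $L/\mu>\kappa^*$. There is an $n_0=n_0(\mu,L)$ such that, for every $n\ge n_0$ and every $\psi\in C^1(\mathbb R^n\times\mathbb R^n)$, at least one of the following holds for $\Psi(x)=\psi(x,F(x))$:*

*(a) For some $F\in\mathcal S(\mu,L)$, the function $\Psi$ has a stationary point that is not a solution.*

*(b) For some $F\in\mathcal S(\mu,L)$, the Pang-Qi direction is a strict ascent direction for $\Psi$ on a nonempty open set of points without ties.*

*In either case, some Pang-Qi direction at a nonsolution is not a descent direction.*

Two lemmas prepare the proof. The first constructs the curve for a single index, with the constraint on $\omega$ holding only on average.

**Lemma 3.2** *Let $g\ge1$, $R>K$ and $p:=1/(1+g)$. There are a continuous curve $z(t)=(a(t),b(t))\in\mathbb R^2$ with $a(t)<0$ and functions $v^1(t),v^2(t)\in\mathbb R^2$, all piecewise $C^1$ and with a common period $T_0$, such that:*

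*(a) Except at finitely many points per period, $z'=pv^1+(1-p)v^2$, both $v^1$ and $v^2$ are admissible at $z$, and the second component of $v^1$ is free.*

*(b) On some nonempty open interval $J$, the first component of $v^2$ is free.*

*(c) The function $m:=p\,\omega(v^1)+(1-p)\,\omega(v^2)$ satisfies $\int_0^{T_0}m\,dt<0$.*

**Proof.** Note that $c>g\ge1$ and $R=r^2$. Let $T$ be large. The curve starts at $(-1,-1)$ and has three arcs.

*First arc.* For $0\le t\le T$, put

$$a(t):=-e^{-t},\qquad b(t):=c-1-ce^{-t},\qquad v^1=v^2:=z'=e^{-t}(1,c).$$

For $t>0$ we have $b-a=(c-1)(1-e^{-t})>0$ and $a'=-a$, so $z'$ is admissible. Since $m=-r^2e^{-2t}$, this arc contributes $-\frac R2(1-e^{-2T})$ to the integral.

*Second arc.* For $T\le t\le2T$, keep $a(t)=-e^{-t}$ and let $b$ decrease affinely from $b(T)>0$ to $-e^{-2T}$. Then $a<b$ before time $2T$, so $v^1=v^2:=z'$ is again admissible. Since $\|z'\|\le(1+c)/T$, this arc contributes $O(1/T)$.

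*Third arc.* Let $\sigma:=h/(1+g)$ and $T_0:=2T+2T/\sigma$. On $J:=(2T,T_0)$ put

$$a(t)=b(t):=-e^{-2T+\sigma(t-2T)},$$

which returns the curve to $(-1,-1)$. Define

$$v^1:=|a|\,\big(1,\,-(g+h)\big),\qquad v^2:=|a|\,\big(-(1+h)/g,\,1\big).$$

These vectors satisfy the first and the second case of (4), respectively, and

$$pv^1+(1-p)v^2=-\sigma|a|\,(1,1)=z'.$$

The first square in (5) vanishes at $v^1$, and the second vanishes at $v^2$. Thus $\omega(v^j)=a\,(k_1v^j_1+k_2v^j_2)$ for $j=1,2$, and so $m=Kaa'$. This arc contributes $\frac K2(1-e^{-4T})$.

The whole integral is $\frac12(K-R)+O(1/T)$, which is negative for large $T$. $\square$

The second lemma is a standard rounding argument.

**Lemma 3.3** *For $w\in\mathbb R^n$ and $p\in(0,1)$, the vector $pe$ is a convex combination of vectors $\xi\in\{0,1\}^n$ satisfying $w^T\xi\le p\,w^Te+\|w\|_\infty$.*

**Proof.** The polytope $\{\xi\in[0,1]^n\mid w^T\xi=p\,w^Te\}$ contains $pe$. Each of its vertices has at most one fractional component and is a convex combination of the vectors obtained by rounding that component. Rounding changes $w^T\xi$ by at most $\|w\|_\infty$. $\square$

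**Proof of Theorem 3.1.** Suppose that (b) fails. By Lemma 2.1,

$$\nabla\psi(Z)^TV\le0\quad\text{whenever }V\text{ is admissible at }Z\text{ and }\Omega(V)\le0.\tag{7}$$

We show that $\nabla\psi$ then vanishes at a pair $(a,b)$ with a negative entry. This gives (a), with $F(x)=b+c(x-a)$ and $x=a$. Both (7) and the claim are invariant under the exchange symmetry, so we may assume $g\ge1$.

Take the curve of Lemma 3.2 and write $t_i:=t+iT_0/n$. Let $C$ bound $|\omega(v^1)|$ and $|\omega(v^2)|$. The sum $\sum_im(t_i)$ differs from $\frac n{T_0}\int_0^{T_0}m\,dt$ by at most the total variation of $m$ over a period. Hence there is an $n_0$, depending only on $\mu$ and $L$, such that $\sum_im(t_i)\le-2C-1$ for all $t$ and all $n\ge n_0$. For such an $n$ there is a neighbourhood $U\subset(0,\infty)^n$ of $e$ with

$$\sum_i\theta_i^2m(t_i)+2C\max_i\theta_i^2<0\quad\text{for all }t\text{ and all }\theta\in U.\tag{8}$$

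Let $Z_\theta(t)\in\mathbb R^n\times\mathbb R^n$ have $\theta_iz(t_i)$ as its $i$th pair. From now on we omit the finitely many $t$ per period for which some $t_i$ is exceptional. For $\xi\in\{0,1\}^n$, let $V_\xi$ have the $i$th pair

$$\theta_i\big[\xi_iv^1(t_i)+(1-\xi_i)v^2(t_i)\big].$$

Every $V_\xi$ is admissible at $Z_\theta(t)$. Apply Lemma 3.3 with $w_i=\theta_i^2[\omega(v^1(t_i))-\omega(v^2(t_i))]$. Together with (8), it gives a convex combination with positive weights $\lambda_\xi$ such that

$$\sum_\xi\lambda_\xi\,\xi=pe,\qquad Z_\theta'(t)=\sum_\xi\lambda_\xi V_\xi,\qquad \Omega(V_\xi)<0.\tag{9}$$

By (7) and (9), the periodic function $t\mapsto\psi(Z_\theta(t))$ is nonincreasing. It therefore equals a constant $\gamma(\theta)$, and $\nabla\psi(Z_\theta(t))^TV_\xi=0$ for every $\xi$ occurring in (9).

Since $\Omega(V_\xi)<0$, a free component of $V_\xi$ can be changed slightly in either direction without violating the hypotheses of (7). The corresponding partial derivative of $\psi$ must thus vanish. As $0<p<1$, both $\xi_i=1$ and $\xi_i=0$ occur in (9) for each $i$. Lemma 3.2 (a) and (b) now give

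$$\frac{\partial\psi}{\partial b_i}(Z_e(t))=0\quad\text{for all }t,\qquad \frac{\partial\psi}{\partial a_i}(Z_e(t))=0\quad\text{if }t_i\in J\pmod{T_0}.$$

Differentiating $\gamma(\theta)=\psi(Z_\theta(t))$ at $\theta=e$ yields

$$\frac{\partial\gamma}{\partial\theta_i}(e)=a(t_i)\,\frac{\partial\psi}{\partial a_i}(Z_e(t)).$$

The left side is independent of $t$, and the right side vanishes when $t_i\in J$. Since $a(t_i)<0$, we get $\partial\psi/\partial a_i=0$ along the whole curve. Thus $\nabla\psi(Z_e(t))=0$, as claimed. $\square$

For a sufficiently wide interval, two variables are enough.

**Example 3.1** Let $L=1/\mu=5000$. Define a curve $z=(a,b)$ of period $4$ as follows.

- On $[0,3]$, let $a=-e^{-t}$.
- On $[0,2]$, let $b=30t-1$. On $[2,3]$, let $b$ decrease affinely from $59$ to $-e^{-3}$.
- On $[3,4]$, let $a=b$ decrease affinely to $-1$.

On $(0,3)$ the velocity is admissible wherever it exists. On $(3,4)$ it is the mean of the admissible pairs $(-a,\,2a'+a)$ and $(2a'+a,\,-a)$.

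Use $z(t)$ and $z(t+2)$ for the two indices. The resulting admissible pairs satisfy $d^Tf\ge e^{-t}(30-60e^{-2})>1$ for $0<t<1$, and $d^Tf\ge30e^{-2}-3>1$ for $1<t<2$. The other half of the period is symmetric. Since $\|d\|^2+\|f\|^2\le4502$ throughout,

$$\Omega(d,f)=\|d\|^2+\|f\|^2-(L+\mu)\,d^Tf<-400.$$

Hence (9) holds with $p=\frac12$ for $\theta$ near $e$, and the conclusion of Theorem 3.1 holds with $n=2$.

## 4 Merit Functions of Standard Form

We now show that Theorem 3.1 is sharp, and then examine the merit function used in [3]. Both positive results come from summing a scalar inequality over the indices, in the manner of dissipation inequalities in control theory [13].

### 4.1 Smoothed Minimum Functions

An NCP-function is a function $\varphi:\mathbb R^2\to\mathbb R$ that vanishes exactly where $\min\{a,b\}=0$. An example is the Kanzow-Kleinmichel function [8],

$$\varphi_{KK}(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad 0<\lambda<4.$$

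**Theorem 4.1** *Suppose that $R<K$. There are an NCP-function $\varphi$ with continuously differentiable square and a $\rho>0$, depending only on $\mu$ and $L$, such that $\Psi(x):=\frac12\sum_i\varphi(x_i,F_i(x))^2$ satisfies*

$$\nabla\Psi(x)^Td\le-\rho\|d\|^2\tag{10}$$

*for every $n$, every $F\in\mathcal F(\mu,L)$, every $x$ and every Pang-Qi direction $d$ at $x$. If $\mu L=1$ and $L/\mu<\kappa^*$, one can take $\varphi=\varphi_{KK}$ with any sufficiently small $\lambda>0$.*

The scalar inequality we need is the following. We write $\ell_\tau:=\tau d+(1-\tau)f$.

**Lemma 4.2** *If $R<K$, there are $k,\eta>0$ and $\tau_0\in(0,1)$ such that, for all $d,f\in\mathbb R$,*

$$\begin{aligned}\omega(d,f)+k\,d\,\ell_\tau&\ge\eta(d^2+f^2)&&\text{for }\tau_0\le\tau\le1,\\ \omega(d,f)+k\,f\,\ell_\tau&\ge\eta(d^2+f^2)&&\text{for }0\le\tau\le\tau_0.\end{aligned}$$

*If $\mu L=1$, one can take $\tau_0=\frac12$.*

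**Proof.** Choose $\nu\in(0,h)$ so small that $k:=K-(1+g)\nu>R$. Put $\tau_0:=(k_1-g\nu)/k$, so that $1-\tau_0=(k_2-\nu)/k$. Both numbers are positive, and they are equal if $g=1$.

The left sides are affine in $\tau$, so it suffices to check that four quadratic forms are positive definite. The forms $\omega+kd^2$ and $\omega+kf^2$ are positive definite because $k>r^2$ and $k>r^2/g^2$. At $\tau=\tau_0$, put $y:=f+gd$. By (5), the two remaining forms equal

$$\big(y+(h-\tfrac\nu2)d\big)^2+\nu\big(h-\tfrac\nu4\big)d^2\qquad\text{and}\qquad\big(y+(h-\tfrac\nu2)f\big)^2+\nu\big(h-\tfrac\nu4\big)f^2,$$

which are positive definite as well. $\square$

**Proof of Theorem 4.1.** Write $u:=\min\{a,b\}$ and fix $0<\delta<\min\{1,\eta/(6k)\}$. Suppose that $\varphi$ is positively homogeneous, is $C^1$ away from the origin, and satisfies there

$$|\varphi-u|\le\delta|u|,\qquad\|\nabla\varphi-(\tau,1-\tau)\|\le\delta,\tag{11}$$

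where $\tau=\tau(a,b)$ lies in $[\tau_0,1]$ if $a\le b$ and in $[0,\tau_0]$ if $a\ge b$. Then $\varphi$ is an NCP-function, $\varphi^2$ is $C^1$, and

$$\|\nabla(\tfrac12\varphi^2)-u\,(\tau,1-\tau)\|\le3\delta|u|.$$

Let $(d,f)$ be admissible at $(a,b)$. Then $u=-d$ in the first case of (4) and $u=-f$ in the second. Lemma 4.2 gives

$$\nabla(\tfrac12\varphi^2)^T(d,f)\le u\,\ell_\tau+3\delta(d^2+f^2)\le\frac1k\,\omega(d,f)-\frac\eta{2k}(d^2+f^2).$$

Summing over the indices and using $\Omega\le0$ proves (10). It remains to construct functions satisfying (11).

*General scaling.* Let $Y$ be a random variable with a smooth density supported in $[-1,1]$, with mean zero and $\Pr(Y>0)=\tau_0$. The function $\chi(t):=\mathbb E\min\{t,Y\}$ is smooth and concave. It equals $\min\{t,0\}$ for $|t|\ge1$, and it satisfies $\chi'(0)=\tau_0$ and $|\chi(t)-t\chi'(t)|\le1$. For $0<\varepsilon\le\frac14$ and $N:=\sqrt{a^2+b^2}$, put $\varphi(0,0):=0$ and

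$$\varphi(a,b):=b+\varepsilon N\chi(t),\qquad t:=\frac{a-b}{\varepsilon N}.$$

If $|t|\ge1$, then $\varphi=u$. Otherwise $|u|\ge N/2$ and $|\varphi-u|\le\varepsilon N$. With $\tau:=\chi'(t)$ we have

$$\nabla\varphi=(\tau,1-\tau)+\varepsilon\big(\chi(t)-t\chi'(t)\big)\nabla N.$$

Concavity places $\tau$ in the required interval, so (11) holds once $2\varepsilon\le\delta$.

*The case $\mu L=1$.* Let $w:=\sqrt{(a-b)^2+\lambda ab}$ and $\varphi:=-\frac12\varphi_{KK}=\frac12(a+b-w)$. The constant factor only changes $\rho$. By homogeneity we may work on the unit circle, where $w\to|a-b|$ uniformly as $\lambda\to0$.

If $a+b\le0$, then $|u|\ge1/\sqrt2$ and $\varphi\to u$ uniformly. If $a+b>0$, then $\max\{a,b\}\ge1/\sqrt2$ and

$$\varphi=u\,\frac{(4-\lambda)\max\{a,b\}}{2(a+b+w)},$$

where the fraction tends uniformly to $1$. This proves the first part of (11) for small $\lambda$.

For $\lambda\le2$ we have $w^2=(1-\frac\lambda4)(a-b)^2+\frac\lambda4(a+b)^2\ge\frac\lambda2$. Differentiation therefore gives

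$$\nabla\varphi=(\tau,1-\tau)+O(\sqrt\lambda),\qquad \tau:=\frac12-\frac{\sqrt{1-\lambda/4}\,(a-b)}{2w}\in[0,1].$$

This is the second part of (11) with $\tau_0=\frac12$. $\square$

With this merit function, this $\rho$ and $s=2$, the test (1) is always passed. The scheme of [3] then never takes a gradient step on $\mathcal F(\mu,L)$. By (6) and (11), $\Psi(x)$ is also bounded above and below by positive multiples of $\|x-x^*\|^2$, and by (10) its only stationary point is $x^*$.

### 4.2 The Fischer Function

**Theorem 4.3** *(a) If $\mu L=1$ and $L/\mu<4$, then $\Psi_F$ satisfies (10) on $\mathcal F(\mu,L)$ in every dimension, with a $\rho>0$ depending only on $L$.*

*(b) If $L/\mu>4$ and $n\ge2$, then for some $F\in\mathcal S(\mu,L)$ the Pang-Qi direction is a strict ascent direction for $\Psi_F$ on a nonempty open set.*

**Proof.** Let $\psi_F(a,b):=\frac12(\sqrt{a^2+b^2}-a-b)^2$.

(a) We claim that every admissible scalar pair satisfies

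$$\tfrac32\nabla\psi_F(a,b)^T(d,f)\le d^2+f^2-\tfrac52df.\tag{12}$$

By symmetry, assume $a\le b$ and $d=-a$. The claim is clear at the origin. Otherwise $(a,b)$ is a positive multiple of $(2t,1-t^2)$ for some $t$ with $1-2t-t^2\ge0$, and

$$\nabla\psi_F(a,b)=a\,(A,B),\qquad A:=\frac{(1-t)^3}{1+t^2},\qquad B:=\frac{2t^2(1-t)}{1+t^2}.$$

Inequality (12) becomes $(1+\frac32A)d^2+\frac12(3B-5)df+f^2\ge0$. It holds if $D:=16+24A-(3B-5)^2\ge0$. Expanding gives

$$(1+t^2)^2D=3(1-2t-t^2)\big[(5-14t+10t^2)+t^2(13-20t+12t^2)\big].$$

Both quadratics in the bracket have negative discriminant, so $D\ge0$ and (12) follows.

For $\mu L=1$, the inequality $\Omega\le0$ reads $\|d\|^2+\|f\|^2\le2c\,d^Tf$. Summing (12) gives

$$\tfrac32\nabla\Psi_F(x)^Td\le-\Big(\frac5{4c}-1\Big)\big(\|d\|^2+\|f\|^2\big).$$

Since $1<L<2$, we have $2c=L+1/L<\frac52$, and (10) follows.

(b) The product of $(1+L)/(1+\mu)$ and $(1+1/\mu)/(1+1/L)$ is $L/\mu>4$. By the exchange symmetry we may assume that the first factor exceeds $2$, that is, $L>1+2\mu$.

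For $n=2$, take $a=b=(1+\sqrt2,\,1-\sqrt2)$. Both partial gradients of $\sum_i\psi_F(a_i,b_i)$ equal $w=(\sqrt2-1,\,-\sqrt2-1)$. We have $\|a\|^2=\|w\|^2=6$ and $a^Tw=2$. The pair $d=-a$, $f=-ca+rw$ is admissible, $\Omega(d,f)=0$, and

$$w^T(d+f)=6r-2c-2=2(L-2\mu-1)>0.$$

Lemma 2.1 (b) applies. For $n>2$, append indices with $(a_i,b_i)=(0,1)$ and $d_i=f_i=0$. $\square$

## 5 Problem-Dependent Merit Functions

The curve of Section 3 combines directions belonging to different matrices. We now allow an arbitrary smooth merit function for each problem. The answer involves a further regularity concept.

**Definition 5.1** *A matrix $M$ is* inverse-regular *if all matrices $H_S(M)$ are nonsingular and every convex combination of their inverses is nonsingular.*

Since $\det H_S(M)=\det M_{SS}$, the first requirement says that all principal minors are nonzero. At a solution where every index is degenerate, this is b-regularity, while R-regularity is the P-matrix property [3, Section 2.2].

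**Proposition 5.1** *(a) Every inverse-regular matrix is a P-matrix.*

*(b) If $M$ has nonzero principal minors and $DM$ is positive semidefinite (not necessarily symmetric) for some positive diagonal matrix $D$, then $M$ is inverse-regular.*

**Proof.** (a) The determinant has constant sign on the convex hull of the inverses, and this hull contains $I$.

(b) Let $d^S:=H_S(M)^{-1}v$, and suppose that a convex combination $\sum_S\lambda_Sd^S$ vanishes. For every $S$ and $i$ we have $(d^S_i-v_i)((Md^S)_i-v_i)=0$. Hence

$$(d^S)^TDMd^S-v^TD(I+M)d^S+v^TDv=0.$$

Averaging removes the middle term and gives $v^TDv\le0$. Thus $v=0$. $\square$

**Theorem 5.2** *Suppose that (6) holds and that $F'(x)$ is inverse-regular for every $x$. Then there is a $C^\infty$-function $\Psi\ge0$, vanishing only at $x^*$ and with bounded level sets, for which every Pang-Qi direction at every $x\ne x^*$ is a descent direction. In particular, this holds for every $F\in\mathcal F(\mu,L)$, whatever the ratio $L/\mu$.*

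We convexify the direction field, following Filippov's approach to discontinuous equations [6], and use the following special case of the converse Lyapunov theorem of Clarke, Ledyaev and Stern [2].

**Lemma 5.3** *Let $G$ be an upper semicontinuous multifunction on $\mathbb R^n$ with nonempty compact convex values. Suppose that, for some $C$, all solutions of $x'\in G(x)$ satisfy $\|x(t)-x^*\|\le Ce^{-t}\|x(0)-x^*\|$ for $t\ge0$. Then there is a $C^\infty$-function $\Psi\ge0$, vanishing only at $x^*$ and with bounded level sets, such that $\nabla\Psi(x)^Td<0$ for all $x\ne x^*$ and $d\in G(x)$.*

**Proof of Theorem 5.2.** Let $G(x)$ be the convex hull of the Pang-Qi directions at $x$. Sets that are active near $x$ are active at $x$, so $G$ is upper semicontinuous. Let $x(t)$ be an absolutely continuous solution of $x'\in G(x)$, and put $u(t):=\Phi_P(x(t))$.

A zero of $x_i(t)-F_i(x(t))$ with nonzero derivative is isolated. Hence, for almost every $t$, the functions $x_i(t)$ and $F_i(x(t))$ have equal derivatives at every tie. For such $t$,

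$$u'=H_S(F'(x))\,x'\quad\text{for every active }S.$$

By the definition of $G$, we have $x'=-Bu$, where $B$ is a convex combination of the inverses of these matrices. The displayed equations also give $x'=Bu'$. Since $B$ is nonsingular, $u'=-u$ almost everywhere. Thus $u(t)=e^{-t}u(0)$, and (6) gives the hypothesis of Lemma 5.3.

The last assertion follows from (6) and Proposition 5.1 (b), since the Jacobians are positive definite. $\square$

For linear problems the condition is also necessary. Recall that (3) permits any choice at a tie.

**Corollary 5.4** *If $M$ has nonzero principal minors, the following are equivalent:*

*(a) For every $q$, there is a $C^1$-function for which every Pang-Qi direction at every nonsolution of LCP$(M,q)$ is a descent direction.*

*(b) $M$ is inverse-regular.*

**Proof.** If (b) holds, then $M$ is a P-matrix, so (6) holds and Theorem 5.2 applies. Conversely, suppose that $\sum_S\lambda_SH_S(M)^{-1}v=0$ for a convex combination and some $v\ne0$. Put $q:=v-Mv$. At $x=v$ every index is a tie and $\Phi_P(x)=v\ne0$. A convex combination of the Pang-Qi directions at this point is zero, so they cannot all be descent directions. $\square$

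Not every P-matrix is inverse-regular. The next example uses cyclic matrices of the kind employed in [1] to make full steps cycle.

**Example 5.1** Let

$$M:=\begin{pmatrix}1&0&4\\4&1&0\\0&4&1\end{pmatrix},\qquad q:=e,\qquad\bar x:=-\tfrac14e.$$

The principal minors equal $1$ or $65$, and $M\bar x+q=\bar x$. The sets $S=\emptyset,\{1\},\{2\},\{3\}$ give directions from $\bar x$ to $0,-e_1,-e_2,-e_3$. These points are the vertices of a tetrahedron with barycentre $\bar x$.

For any $C^1$-function $\Psi$, therefore, either the nonsolution $\bar x$ is stationary or one of these four directions is a strict ascent direction. Since $I-M$ is nonsingular, each $S$ is the only active set on an open cone with vertex $\bar x$. In the second case, ascent thus occurs on an open set of points without ties.

## 6 Final Remarks

The Fischer merit function guarantees descent along the Pang-Qi direction for $L/\mu<4$ when $\mu L=1$. Changing one parameter in the Kanzow-Kleinmichel family extends this range to $L/\mu<97+56\sqrt3$. No smooth function of $(x,F(x))$, and no multiplication of $F$ by a positive constant, extends it to a larger bound in all dimensions. Beyond that value the merit function needs further information about the problem, and for some P-matrices even complete information does not suffice.

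These results concern the descent property. They do not conflict with the convergence of the safeguarded algorithm in [3], and they do not address line searches that dispense with descent. We have not decided the boundary cases $R=K$ and, for $\Psi_F$, $L/\mu=4$, nor found the best constant in a fixed dimension. Finally, Theorem 5.2 is an existence result and does not provide a merit function that is cheap to evaluate.
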